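# A Square-Root Law for One-Point Model-Free Optimization via Linear Averaging of Local Cost Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-free method of Carnevale and Notarstefano stores one cost sample per perturbing direction and moves along a weighted sum of the stored samples. We determine how fast it can converge when at most one sample is refreshed per iteration. We consider smooth strongly convex costs of fixed dimension and condition number, noise-free samples, linear estimators, constant step sizes, and perturbations no larger than the target accuracy. The error must decay exponentially with constant overshoot, from exact initial memory and from any starting time. Let $\Lambda$ be the ratio of the initial radius to the accuracy. For every fixed set of directions and weights, the best time constant is $\Theta(\Lambda)$. If the directions, weights, and sampling order may depend on $\Lambda$, the best time constant is $\Lambda^{1/2+o(1)}$. The lower bound holds for every memory size. The matching design uses repeated samples to cancel, to any prescribed order, the disturbance that refreshing the memory causes in the solution estimate.

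## 1 Introduction

One-point methods minimize an unknown cost with a single evaluation per update Flaxman et al. [2005]. They have been improved by residual feedback Zhang et al. [2022] and by high-pass and low-pass filters Chen et al. [2022]. Carnevale and Notarstefano [2025] keep the latest sample along each of finitely many directions and use all stored samples in every update. They state linear convergence to an arbitrarily small neighborhood of the minimizer, without quantifying how the rate depends on its radius. Liang et al. [2026] analyze a related memory that stores complete two-point differences. With one-point feedback, accuracy and speed are known to compete. In extremum seeking, Tan et al. [2006] identified a trade-off between speed and domain of attraction, and Tan et al. [2008] studied the effect of the dither shape. Lauand and Meyn [2026, Proposition 1] show that one-point stochastic approximation, with or without a washout filter, diverges on a scalar quadratic when the step size times the initial distance exceeds a multiple of the perturbation amplitude. These results suggest a time constant proportional to the ratio $\Lambda$ of initial radius to accuracy.

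Our main result is that the optimal exponent of $\Lambda$ for the averaged method is $1/2$. It concerns linear estimators with local perturbations and bounded overshoot, in the sense of Definition 1. No choice of directions, weights, and sampling order has a time constant below $c\sqrt\Lambda$. For every $\eta>0$, we construct a choice with time constant $O(\Lambda^{1/2+\eta})$, assuming only strong convexity and a Lipschitz gradient. Two further results explain the form of this construction. Every fixed estimator has exponent exactly $1$. Under cyclic sampling, an exact stability criterion on affine costs limits the step size regardless of the number of directions. Cancelling errors order by order is a familiar idea from composition methods Hairer et al. [2006] and concatenated dynamical decoupling Khodjasteh and Lidar [2005]. Here no higher derivatives are available, so the nonlinear cancellation uses fixed-point iterations in place of Taylor expansions.

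Section 2 describes the costs and estimators. Section 3 states the main results, and Section 4 proves them. Section 5 treats cyclic sampling. The auxiliary proofs are in Appendix A.

**Notation** Norms are Euclidean or spectral, and $e_1,\dots,e_n$ is the canonical basis. Constants may depend on $n,\mu,L,A$ and on the objects that a statement fixes. They never depend on $\Lambda$, the cost, the initial point, or time. The symbol $o(\cdot)$ refers to $\Lambda\to\infty$ and is uniform in the same sense.

## 2 Problem Setup

Fix $n\ge1$ and $0<\mu<L$. We seek the minimizer $\theta_\star$ of a cost $\ell:\mathbb R^n\to\mathbb R$ from its exact values.

**Assumption 1.** *The cost is $\mu$-strongly convex with an $L$-Lipschitz gradient.* □

For such a cost and $0<\gamma\le1/L$, we have the standard contraction

$$\|x-\gamma\nabla\ell(x)-\theta_\star\|\le(1-\mu\gamma)\|x-\theta_\star\|.\tag{1}$$

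### 2.1 Gradient Estimation Technique

A *stencil* consists of directions $d^1,\dots,d^D\in\mathbb R^n$ and weights $b^1,\dots,b^D\in\mathbb R^n$.

**Assumption 2.** *The stencil satisfies $\|d^j\|\le1$, $\sum_jb^j=0$, and $\sum_jb^j(d^j)^\top=I_n$.* □

By Taylor's inequality,

$$\Big\|\frac1\epsilon\sum_jb^j\ell(x+\epsilon d^j)-\nabla\ell(x)\Big\|\le\tilde L\epsilon,\qquad \tilde L:=\frac L2\sum_j\|b^j\|.\tag{2}$$

This is the linear case of the estimation hypothesis of Carnevale and Notarstefano [2025]. After rescaling $\epsilon$, it includes both of their examples, namely coordinate differences and sinusoidal perturbations.

## 3 Averaged Meta-Algorithm with One Sample per Iteration

### 3.1 Meta-Algorithm Design

The memory has one *slot* $z^j$ for each direction. At time $t$, a prescribed *schedule* either selects one slot $j(t)$ or is idle. With $h:=\gamma/\epsilon$, the method is

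$$z_{t+1}^j=\begin{cases}\ell(x_t+\epsilon d^j)&j=j(t),\\ z_t^j&\text{otherwise,}\end{cases}\qquad x_{t+1}=x_t+v_t,\qquad v_t=-h\sum_jb^jz_{t+1}^j.\tag{3}$$

**Assumption 3.** *Every slot is selected in each interval of $T_{\max}$ iterations, for some finite $T_{\max}$.* □

A *design* consists of a stencil and a schedule satisfying these assumptions, together with constants $\gamma,\epsilon>0$. Fix an overshoot constant $A\ge1$. Given an initial radius $R$ and an accuracy $\rho$, set $\Lambda:=R/\rho$.

**Definition 1.** *A design has time constant $N$ if $\epsilon\le\rho$ and*

$$\|x_t-\theta_\star\|\le A\big(e^{-t/N}\|x_0-\theta_\star\|+\rho\big)\qquad\text{for all }t\ge0.\tag{4}$$

*This must hold for every cost satisfying Assumption 1, every $x_0$ with $\|x_0-\theta_\star\|\le R$, and every time shift of the schedule, starting from $z_0^j=\ell(x_0+\epsilon d^j)$.* □

The condition $\epsilon\le\rho$ ensures that the evaluated points also end up within $O(\rho)$ of $\theta_\star$.

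### 3.2 Optimal Convergence Properties

**Theorem 1.** *The following statements hold for all sufficiently large $\Lambda$.*

1. *Every design with time constant $N$ satisfies $N\ge c\sqrt\Lambda$, where $c>0$ depends only on $\mu,L,A$.*
2. *Fix $\eta\in(0,1/2)$ and $A\ge16\sqrt n\,L/\mu$. There is a design with time constant $O(\Lambda^{1/2+\eta})$. Its schedule is periodic, its weights $b^j$ are a common multiple of the directions $d^j$, and $D,T_{\max}=O(\sqrt\Lambda)$.* □

In part 2, filling the initial memory takes only $O(\sqrt\Lambda)$ queries. The next result shows that the stencil must vary with $\Lambda$ to achieve this speed.

**Theorem 2.** *Fix a stencil, and let $\Lambda$ be sufficiently large.*

1. *Every design with this stencil and time constant $N$ satisfies $\gamma\le C\epsilon/R$ and $N\ge c\Lambda$. The constants $c,C>0$ do not depend on the schedule.*
2. *Fix also $T_{\max}$ and $A\ge\max\{2,4\tilde L/\mu\}$. There is $c'>0$ such that $\epsilon\le\rho$ and $\gamma\le c'\epsilon/R$ guarantee the time constant $2/(\mu\gamma)$. In particular, $O(\Lambda)$ is attainable.* □

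**Remark 1.** Theorem 1 of Carnevale and Notarstefano [2025] allows all $\gamma<\bar\gamma$ and $\epsilon<\bar\epsilon$ independently. With one sample per iteration, this statement needs a correction. Take $\ell(x)=x^2/2$, directions $\pm1$ sampled alternately, weights $\pm1/2$, $x_0=1$, and $z_0=(1/2,1/2)$. Fix $\gamma\in(0,1)$ and let $\epsilon\to0$. Then $x_1\to1-\gamma/2$, and

$$x_2=x_1-\frac{\gamma}{4\epsilon}\big[(1+\epsilon)^2-(x_1-\epsilon)^2\big]\to-\infty,$$

whereas their error bound stays bounded. For exact initial memory, Theorem 2 gives the required coupling of $\gamma$ and $\epsilon$. □

**Remark 2.** The lower bounds concern recursion (3), and are not oracle lower bounds. A different algorithm can avoid them by freezing $x_t$ while it collects a complete finite-difference gradient. □

## 4 Analysis

Replacing $\ell$ by $\ell(R\,\cdot)/R^2$ preserves $\mu,L,\gamma$ and divides all lengths by $R$. We therefore take $R=1$ and $\rho=1/\Lambda$. For the upper bounds, we also translate so that $\theta_\star=0$ and $\ell(0)=0$. Subtracting a constant from $\ell$ has no effect because $\sum_jb^j=0$.

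The construction distributes a finite difference over about $\sqrt\Lambda$ lightly weighted copies. Two errors then accumulate over the copies. Overwriting an old sample displaces the iterate, and the motion between samples corrupts their difference. Section 4.1 gives the lower bounds, while Sections 4.2 and 4.3 remove these two errors.

### 4.1 Limits on the Weights

Consider a design with time constant $N$. Set

$$\chi:=\frac{1-\mu/L}{10},\qquad \tau:=\lceil N\log(A/\chi)\rceil,\qquad H:=h\sum_{j\in\mathcal J}\|b^j\|,$$

where $\mathcal J$ is the set of slots selected at times $\tau,\dots,2\tau-1$.

**Lemma 1.** *For large $\Lambda$, we have $c\Lambda/\tau\le H\le C\tau$, where $c,C>0$ depend only on $\mu,L,A$.* □

**Lemma 2.** *For a fixed stencil and large $\Lambda$, we have $h=O(1)$, uniformly over schedules.* □

The proofs are in Appendices A.1 and A.2.

### 4.2 Refreshing without Moving

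Consider a scalar position $\xi$ and slots with scalar weights $a_j$ that sum to zero. A *word* is a finite sequence of slots and idle letters. The letter $j$ performs

$$z_j\leftarrow F(\xi),\qquad \xi\leftarrow\xi+\sum_ia_iz_i,\tag{5}$$

and an idle letter performs only the second assignment. A *pair* consists of two slots with weights $1$ and $-1$.

**Lemma 3.** *For every $p\in\mathbb N$ there is a word $\mathcal W_1$ on two data pairs and finitely many auxiliary pairs, selecting every slot, with the following property. Let $F$ be $k$-Lipschitz, with $0<k\le1/2$. Start at $\xi=0$, with all data slots holding $y$ and all auxiliary slots holding $F(0)$. Put $\Delta:=|F(0)-y|$. Then $\xi=O(\Delta)$ throughout the word, and at its end*

$$|\xi|+\max_j|z_j-F(0)|=O(k^p\Delta).$$

*The word and the constants depend only on $p$.* □

The proof is in Appendix A.3.

### 4.3 Measuring while Moving

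The other slots keep the iterate moving during a measurement. On an affine cost, the cost value $Y$ then evolves under the letter $j$ as

$$z_j\leftarrow Y,\qquad Y\leftarrow Y+w+k\sum_ia_iz_i,\tag{6}$$

where the drift $w$ and the gain $k$ are unknown.

**Lemma 4.** *For every $p\ge2$ there are four data slots with weights $(\lambda,-\lambda,-\lambda,\lambda)$, where $0<\lambda\le1$, auxiliary slots with weights in $[-1,1]$ summing to zero, and a word $\mathcal W_2$ selecting every slot, with the following property. If $|k|\le1$ and initially $|z_j-Y|\le E$ for all $j$, then the final data values in (6) satisfy*

$$z_1-z_2-z_3+z_4=O\big(|k|^p(|w|+E)\big).$$

*The weights, the word, and the constant depend only on $p$.* □

The proof is in Appendix A.4.

### 4.4 Proof of Theorem 1

Lemma 1 gives $\tau^2\ge c\Lambda/C$. Since $N\ge(\tau-1)/\log(A/\chi)$, part 1 follows.

**The design.** For part 2, set

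$$\epsilon:=\rho,\qquad\beta:=\epsilon^\eta,\qquad B:=\lceil\epsilon^{-1/2}\rceil,\qquad p:=\lceil1/\eta\rceil.$$

Assign the following slots to each coordinate $i$:

- $B$ data quadruples, each with weights $(\lambda,-\lambda,-\lambda,\lambda)$;
- one copy of the auxiliary slots of Lemma 3, with their weights multiplied by $\lambda$;
- one copy of the auxiliary slots of Lemma 4.

Let $Q=4\lambda^2B+O(1)$ be the sum of the squared weights for one coordinate. A slot of weight $a_j$ assigned to coordinate $i$ has $d^j=a_je_i$ and $b^j=d^j/Q$. Assumption 2 holds, and $\tilde L=O(1)$. With $\gamma:=\beta\epsilon Q$, the velocity is $v_t=-\beta\sum_jd^jz^j_{t+1}$, and

$$\gamma=\Theta(\epsilon^{1/2+\eta}),\qquad\beta^p\le\epsilon=o(\gamma),\qquad\gamma B=O(\beta),\qquad\gamma^2=O(\beta^2\epsilon).\tag{7}$$

A *block* applies $\mathcal W_1$ and then $\mathcal W_2$ to one quadruple, using the auxiliary slots of its coordinate. Its length $M$ depends only on $p$. The schedule cycles through the $nB$ blocks, with the coordinate index changing fastest.

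**Lemma 5.** *Let $\epsilon\le r\le3$ and let $\Lambda$ be large. Suppose a block for coordinate $i$ starts at $x$, where $\|x\|\le r$, and assume the following:*

- *the slots outside the block contribute a velocity $u$ with $\|u\|\le2L\gamma r$;*
- *its auxiliary values are within $\gamma r/\sqrt\beta$ of $\ell(x)$;*
- *its data values are within $\gamma r/\sqrt\beta$ of a common number $y$ with $|y|\le Lr^2$.*

*Then the iterate stays within $O(\beta r)$ of $x$ and ends at $x+Mu+O(\sqrt\beta\,\gamma r)$. Every slot in the block ends with value $\ell(x)+O(\gamma r)$, and the final data values satisfy*

$$\Big|\frac1{4\lambda^2\epsilon}\sum_{j\text{ data}}a_jz^j-\partial_i\ell(x)\Big|\le L\epsilon+o(r).\tag{8}$$

□

The proof is in Appendix A.5.

**The induction.** Define

$$r_t:=2e^{-\mu\gamma t/2}\|x_0\|+K\epsilon,\qquad K:=8\sqrt n\,L/\mu.\tag{9}$$

For large $\Lambda$ we have $\epsilon\le r_t\le3$. By (7), $r_t$ changes by a factor $1+O(\beta)$ over one period. We show that, at the start $t$ of every complete block, $\|x_t\|\le r_t$ and Lemma 5 applies with $r=r_t$.

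Initially, all slots hold $\ell(x_0)+O(\gamma r_0)$, every quadruple satisfies (8) at $x_0$, and the velocity is $O(\gamma r_0)$ by (2). A shifted schedule may begin with an incomplete block. By induction over its at most $M$ steps, the velocities remain $O(\gamma r_0)$ and all values remain $\ell(x_0)+O(\gamma r_0)$. Since $\|x_0\|\le r_0/2$, we have $\|x_t\|\le r_t$ at the first block boundary. At most one quadruple may now violate (8). Until its next block, it contributes only $O(\beta\gamma r_0)$ to the velocity.

Now suppose that $\|x_t\|\le r:=r_t$ and that Lemma 5 applied to all earlier complete blocks. Every auxiliary value is at most $n$ blocks old, so it equals $\ell(x_t)+O(\gamma r)$. The auxiliary slots therefore contribute $O(\beta\gamma r)$ to the velocity.

Every quadruple is at most one period old. Its values are $\ell(x^\circ)+O(\gamma r)$, where $x^\circ$ is the starting point of its last complete block, or $x_0$ if there is none. Moreover,

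$$\|x^\circ-x_t\|=O(B\gamma r)=O(\beta r),\qquad 0\le\ell(x^\circ)\le Lr^2.$$

The constants in the conclusions of Lemma 5 are the same for all blocks. As $\beta\to0$, both of its hypotheses on stored values therefore hold.

Sum (8) over the quadruples outside the block, apart from the possible exceptional one. Since $4\lambda^2B/Q=1+o(1)$, we obtain

$$u=-\gamma\big(\nabla\ell(x_t)+\zeta\big),\qquad\|\zeta\|\le\sqrt nL\epsilon+o(r)\le\mu r/8+o(r).$$

Thus $\|u\|\le2L\gamma r$, and Lemma 5 applies. By (1) with step size $M\gamma$,

$$\|x_{t+M}\|\le(1-M\mu\gamma)r+M\gamma\big(\mu r/8+o(r)\big)\le(1-M\mu\gamma/2)r\le r_{t+M}.$$

This closes the induction. The excursions inside blocks are $O(\beta r)$, so $\|x_t\|\le2r_t$ at all times. Hence (4) holds for $A\ge2K$, with $N=2/(\mu\gamma)=O(\Lambda^{1/2+\eta})$. □

### 4.5 Proof of Theorem 2

Lemma 2 gives $\gamma=O(\epsilon)$ and $H=O(1)$. Lemma 1 then gives $\tau\ge c\Lambda$, which proves part 1.

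For part 2, use (9) with $K=4\tilde L/\mu$. Suppose that $\|x_s\|\le r_s$ for $s\le t$ and $\|v_s\|\le2L\gamma r_s$ for $s<t$. Every stored sample is at most $T_{\max}$ steps old, so it differs from a fresh sample by $O(\gamma r_t^2)$. By (2) and $r_t\le3$,

$$v_t=-\gamma\big(\nabla\ell(x_t)+\zeta_t\big),\qquad\|\zeta_t\|\le\tilde L\epsilon+O(hr_t)\le\mu r_t/2,$$

provided that $h\le c'$ for a small constant $c'$. Hence $\|v_t\|\le2L\gamma r_t$, and (1) gives $\|x_{t+1}\|\le(1-\mu\gamma/2)r_t\le r_{t+1}$. This proves (4). □

## 5 Cyclic Sampling

The one-point experiments of Carnevale and Notarstefano [2025] use the order $j(t)=(t\bmod D)+1$. On affine costs, the effect of stale samples under this order can be determined exactly.

Let $\ell(x)=g^\top x$ with $g\ne0$. Set $u_t:=g^\top v_t$ and $W_t:=\sum_{s=0}^tg^\top b^{j(s)}$, so that $W_t$ has period $D$. For $t\ge D-1$, Assumption 2 gives

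$$v_t=-\gamma g+h\sum_{s=t-D+1}^tb^{j(s)}g^\top(x_t-x_s).$$

Multiplying by $g^\top$ and exchanging sums yields

$$u_t+h\sum_{s=t-D+1}^{t-1}(W_t-W_s)u_s=-\gamma\|g\|^2.\tag{10}$$

**Proposition 1.** *Define the symmetric matrix $G_{ts}:=\operatorname{sign}(t-s)(W_t-W_s)$ for $0\le t,s<D$. The homogeneous part of (10) is asymptotically stable if and only if $I_D+hG$ is positive definite. For every stencil, stability for both $g$ and $-g$ requires $\gamma\|g\|<3\pi\epsilon/2$.* □

The proof is in Appendix A.6. The proposition concerns linear stability, and does not itself bound $N$. It shows that no number of directions makes cyclic sampling stable on unit slopes when $\gamma\gg\epsilon$. By comparison, the design of Theorem 1 has $\gamma/\epsilon=\Theta(\Lambda^{1/2-\eta})$.

## 6 Conclusions

For linear estimators, one sample per iteration, and the guarantee of Definition 1, the averaged method has accuracy exponent $1$ with a fixed stencil and optimal exponent $1/2$ over all designs. The construction is an existence result for exact samples, and we have not estimated how its constants grow as $\eta\to0$. It remains open whether the factor $\Lambda^{o(1)}$ can be removed. Our results do not cover nonlinear estimators, perturbations much larger than $\rho$, or overshoot that grows with $\Lambda$.

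## A Technical Appendices

### A.1 Proof of Lemma 1

We use the costs

$$\ell_0(x):=\frac\mu2\|x\|^2,\qquad\ell_{q,\delta}(x):=\ell_0(x)+\frac{L-\mu}2\max\{\|x-q\|-\delta,0\}^2,$$

where $0<\delta<\|q\|$. Half the squared distance to a closed convex set is convex and has a $1$-Lipschitz gradient. Thus both costs satisfy Assumption 1. The minimizer of $\ell_{q,\delta}$ lies on the segment $[0,q]$, at distance $(1-\mu/L)(\|q\|-\delta)$ from $0$.

Let $J_t$ be the change in the stored value of the slot refreshed at time $t$. Exact initialization means that a refresh at time $0$ changes nothing. For $t\ge1$, the bound $\|x_s-\theta_\star\|\le2A$ from (4) gives

$$h\|b^{j(t)}\|\,|J_t|=\|x_{t+1}-2x_t+x_{t-1}\|\le8A.\tag{11}$$

**Upper bound on $H$.** Run the method on $\ell_0$ from $x_0=e_1$. For large $\Lambda$, every slot initially holds at least $9\mu/32$. For $t\ge\tau$, every evaluated point has norm at most $\chi+(A+1)\rho\le1/4$, so its cost is at most $\mu/32$. Each slot in $\mathcal J$ therefore changes by at least $\mu/4$ before time $2\tau$. Summing (11) gives $\mu H/4\le16A\tau$.

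**Lower bound on $H$.** Let $r:=A\rho/\chi$, which is at most $1$ for large $\Lambda$. Shift the schedule by $\tau$, and run the method from $x_0=re_1$ on both $\ell_0$ and $\ell_{x_0,r/2}$. The two minimizers are $5\chi r$ apart. By (4), each run is within $2\chi r$ of its minimizer after $\tau$ steps. The two iterates then differ by at least $\chi r$.

Since $\epsilon\le r/2$, the initial memories agree. Only slots in $\mathcal J$ are refreshed during these $\tau$ steps. By (4), all evaluated points have norm $O(r)$, so all stored values are $O(r^2)$. Consequently $\chi r\le\tau H\cdot O(r^2)$, which gives $\tau H\ge c\Lambda$. □

### A.2 Proof of Lemma 2

Discard the slots with $b^j=0$, treating their refreshes as idle. Choose a unit vector $q$ that is not orthogonal to any remaining $b^j$, and put

$$\delta:=\min_j\frac{|q^\top b^j|}{4\|b^j\|}\in(0,1/4].$$

Run the method from $x_0=q$ on $\ell_0$ and on $\ell_{q,\delta}$, with $\Lambda$ large enough that $\epsilon\le\delta/2$. Let $t_*\ge1$ be the first time that the run on $\ell_0$ evaluates a point at distance greater than $\delta$ from $q$. This time is finite by (4) and Assumption 3. The two runs have the same iterates through time $t_*$.

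If that point is at distance greater than $2\delta$ from $q$, the two values of $J_{t_*}$ differ by at least $(L-\mu)\delta^2/2$. Then (11) gives $h=O(1)$.

Otherwise, every point evaluated through time $t_*$ is within $2\delta$ of $q$. On $\ell_0$, each jump then has the form

$$J_t=\mu\,m^\top(x_t-x_s),\qquad\|m-q\|\le2\delta.\tag{12}$$

Here $s$ is the previous refresh time of the slot, or $0$, and $m$ is the midpoint of the two evaluated points. Let $P_t:=\sum_{s<t}\|v_s\|$. We claim that, if $h$ exceeds a constant, then

$$|J_t|\ge\mu\delta P_t\quad\text{at every refresh time }1\le t\le t_*.\tag{13}$$

Before the first such time, the velocity is constant and equals $-\gamma(\mu q+O(\epsilon))$ by (2). Since $m^\top q\ge1/2$, equation (12) gives (13) at that time.

Suppose (13) holds at $t$, and let $t'\le t_*$ be the next refresh time. Write $b=b^{j(t)}$. On $[t,t')$ the velocity is $v_{t-1}-hJ_tb$, and $\|v_{t-1}\|\le P_t=O(|J_t|)$. Hence, for every $s\le t$,

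$$x_{t'}-x_s=-(t'-t)hJ_t\big(b+O(1/h)\big),\qquad P_{t'}=(t'-t)h|J_t|\big(\|b\|+O(1/h)\big).$$

Since $|m^\top b|\ge2\delta\|b\|$, equation (12) gives (13) at $t'$ when $h$ is large.

Finally, $P_{t_*}\ge\delta-\epsilon\ge\delta/2$, so $|J_{t_*}|\ge\mu\delta^2/2$. Again (11) gives $h=O(1)$. □

### A.3 Proof of Lemma 3

A pair *holds* $y$ if both of its slots do, and it is *current* if it holds $F(\xi)$. A pair whose slots agree contributes no velocity. We may therefore leave such pairs aside while applying a word to the others. The *spread* of a collection of pairs is the diameter of the set formed by their stored values and $F(\xi)$.

Two properties of any fixed word follow from (5) by induction on its length.

- **(P1)** Every state along the word is an $O(1)$-Lipschitz function of the initial state. Thus the errors of finitely many concatenated words add, up to a constant factor.
- **(P2)** If the initial spread is $s$, the position moves by $O(s)$ and the spread stays $O(s)$. If every slot is selected, the final spread is $O(ks)$.

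We prove the following statement by induction on $p$.

**Statement $\mathsf H_p$.** *There is $m_p$ such that, for all $m\ge m_p$, $\sigma\in\{-1,1\}$, and $\nu\in\{0,1\}$, some word on $m+1$ pairs selects every slot and acts as follows. Start at $\xi$, with one active pair holding $y$ and $m$ current pairs. Up to an error $O(k^p|F(\xi)-y|)$ in each state component, the word ends with all pairs current, at the solution $\xi'$ of*

$$\xi'=\xi+\sigma\big((1-\nu)F(\xi)+\nu F(\xi')-y\big).\tag{14}$$

The solution of (14) is unique because $k\le1/2$, and $|\xi'-\xi|\le2|F(\xi)-y|$. All words below are independent of $F$, $k$, $\xi$, and $y$. By (P2), $\mathsf H_0$ holds with any word that selects every slot. Assume $\mathsf H_p$.

**Step 1: shifts.** Suppose that at least $m_p$ pairs are current and two further pairs hold $y'$ and $y''$. Apply $\mathsf H_p$ with $(\sigma,\nu)=(1,1)$ to the pair holding $y''$. Without errors, this leads to $\xi^*=\xi+F(\xi^*)-y''$. Next apply $\mathsf H_p$ with $(\sigma,\nu)=(-1,0)$ to the pair holding $y'$, counting the previously active pair among the current ones. The final position is

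$$\xi^*-F(\xi^*)+y'=\xi+y'-y'',$$

and all participating pairs are current. We call this operation a *shift*. By (P1), its error is $O(k^ps)$, where $s$ is the initial spread.

**Step 2: formulas.** Call $X_q$ a *formula* in $(X_0,y)$ if it is obtained by a finite recursion

$$X_i=X_0+\sum_{j<i}n_{ij}\big(F(X_j)-y\big),\qquad i=1,\dots,q,$$

with fixed integers $n_{ij}$. Its *mass* is $\sum_jn_{qj}$, which is the value of $X_q-X_0$ when $F\equiv y+1$.

Each difference $X_{i+1}-X_i$ is a sum of terms $\pm(F(X_j)-y)$ with $j\le i$. Let $c$ be the total number of these terms. It has the same parity as the mass.

Start at $X_0$ with at least $m_p$ current pairs and $b$ pairs holding $y$, where $b>2c$ and $b\equiv c\pmod2$. First use shifts with $y'=y''=y$ to make $b-c$ of these pairs current without moving. Then visit $X_0,\dots,X_q$ in order. On reaching $X_j$, set aside one current pair for each term that involves $F(X_j)$. Execute each term by a shift, using its reserved pair and one pair holding $y$, and carrying along all unreserved current pairs.

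At least $m_p$ current pairs are always available, because $b-c>c$. At the end, every reserved pair and every pair holding $y$ has been used. Thus we reach $X_q$ with all pairs current, having selected every slot. All spreads in the error-free computation are $O(|F(X_0)-y|)$. By (P1), the total error is $O(k^p|F(X_0)-y|)$.

**Step 3: proof of $\mathsf H_{p+1}$.** Put $y_0:=F(\xi)$ and $\Delta:=|y_0-y|$. Select the active slot of weight $\sigma$. The position becomes exactly

$$\xi_1=\xi+\sigma(y_0-y).$$

Next apply the following word. Select the other active slot, optionally take one idle step, and then pass $p$ times through all slots of the active pair and of $m_p$ other pairs.

The first letter erases the last copy of $y$. The word therefore acts as if it had started at $\xi_1$ with every slot holding $y_0$. From a general position $\zeta$ with this memory, it ends at a formula $\zeta+\varphi(\zeta)$ in $(\zeta,y_0)$. The function $\varphi$ is $O(k)$-Lipschitz, because it is a fixed linear combination of values of $F-y_0$ at points that are $O(1)$-Lipschitz in $\zeta$.

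We have $|F(\xi_1)-y_0|\le k\Delta$. By (P2), the position reached is

$$X_0=\xi_1+\varphi(\xi_1)=\xi_1+O(k\Delta),$$

and $m_p+1$ pairs are current up to an error $O(k^{p+1}\Delta)$. The other $m-m_p$ pairs still hold $y_0$.

The point $\xi_1$ is a fixed point of $\zeta\mapsto X_0-\varphi(\zeta)$. Iterating this map $p+1$ times from $X_0$ gives a point $\hat\xi=\xi_1+O(k^{p+1}\Delta)$. If $\nu=0$, then $\xi'=\xi_1$, and we take $\hat\xi$ as the target. If $\nu=1$, then $\xi'=\xi_1+\sigma(F(\xi')-y_0)$. In this case, the target is the result of $p+1$ iterations of $\zeta\mapsto\hat\xi+\sigma(F(\zeta)-y_0)$ from $\hat\xi$.

In both cases, the target is a formula in $(X_0,y_0)$ and equals $\xi'+O(k^{p+1}\Delta)$. Its mass is $\nu\sigma$ minus the mass of $\zeta+\varphi(\zeta)$. When $F\equiv y_0+1$, the optional idle step changes $\varphi$ by $-\sigma$. We can therefore include or omit that step so that the mass of the target has the parity of $m-m_p$.

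Choose $m_{p+1}$ so large that Step 2 applies to either variant whenever $m\ge m_{p+1}$. It moves to the target and makes all pairs current, with error

$$O\big(k^p|F(X_0)-y_0|\big)+O(k^{p+1}\Delta)=O(k^{p+1}\Delta).$$

This proves $\mathsf H_{p+1}$.

Finally, take $\mathcal W_1$ to be the shift with $y'=y''=y$. Step 1 gives the estimate on the final state, and (P2) bounds the intermediate positions. □

### A.4 Proof of Lemma 4

Use auxiliary slots $U,V,P_0,\dots,P_p$, with respective weights $1$, $-1-\sum_ic_i$, and $c_0,\dots,c_p$. Let $\mathcal W_2$ consist of $p$ repetitions of the round

$$V,\quad U,P_0,U,P_1,\dots,U,P_p,\quad1,2,\quad P_0,\dots,P_p,\quad3,4.$$

Since the weights sum to zero, (6) defines a recursion for the vector $f=(z_j-Y)_j$. When $k=0$, one round erases the initial value of $f$. A round therefore acts as $f\mapsto k\Phi(k)f+w\phi(k)$, where $\Phi$ and $\phi$ have polynomial entries. After $p$ rounds,

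$$z_1-z_2-z_3+z_4=w\Psi(k)+O(|k|^pE).$$

Here $\Psi$ is the polynomial obtained with $w=1$ and $f=0$ initially. Its coefficients are polynomials in $(\lambda,c)$. It suffices to find $\lambda>0$ and $c$ such that $\Psi=0$ in the ring $\mathcal R:=\mathbb R[k]/(k^p)$.

Consider the last round. The polynomial $\Psi$ is the increment of $Y$ at letter $3$ minus its increment at letter $1$. At each letter, the increment changes by $k$ times the weight times the jump of the selected slot. Hence $\Psi\in k\mathcal R$. When $\lambda=0$,

$$\Psi=k\sum_{i=0}^pc_iJ_i,$$

where $J_i$ is the change in $Y$ between the two occurrences of $P_i$ in that round. Thus $\Psi=0$ at $(\lambda,c)=(0,0)$, and its derivative with respect to $c_i$ there is $kJ_i$.

We show that $J_0,\dots,J_p$ span $\mathcal R$ over $\mathbb R$ at this point. Let $u_i$ be the increment at the first occurrence of $P_i$. Between consecutive occurrences of $U$, the value $Y$ advances by $2u_i$. Hence $u_{i+1}=(1+2k)u_i$. After the last $U$, the increment remains $u_p$. It follows that

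$$J_{i+1}-J_i=u_p-u_i-u_{i+1},$$

and therefore

$$J_{i+2}-2J_{i+1}+J_i=-4k(1+k)u_0(1+2k)^i,\qquad 0\le i\le p-2.$$

The element $(1+k)u_0$ has constant term $1$, so it is invertible in $\mathcal R$. These second differences thus span $k\mathcal R$. The constant term of $J_0$ is a positive number of steps. So the $J_i$ span $\mathcal R$.

The derivative of $\Psi$ with respect to $c$ is consequently onto $k\mathcal R$. By the implicit function theorem, for every sufficiently small $\lambda>0$ there is $c$ with $\Psi=0$ in $\mathcal R$. Fix such a choice. Multiplying all weights by a small positive constant only rescales $k$, and puts them in $[-1,1]$. □

### A.5 Proof of Lemma 5

**The word $\mathcal W_1$.** Define $F(\xi):=-\beta\lambda\,\ell(x+\xi e_i)$ on $[-r,r]$, and extend it continuously by constants. It is $O(\beta)$-Lipschitz. Let $\xi_s$ be the trajectory in Lemma 3 with data value $-\beta\lambda y$. Then $\Delta=O(\beta r)$, so $\xi_s=O(\beta r)$ stays inside $[-r,r]$.

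Compare this trajectory with the actual run, multiplying the actual stored values by $-\beta\lambda$. The initial stored values differ by $O(\sqrt\beta\,\gamma r)$. The auxiliary slots of $\mathcal W_2$ contribute a velocity of the same order. We claim that

$$x_s=x+su+\xi_se_i+O(\sqrt\beta\,\gamma r)\tag{15}$$

throughout $\mathcal W_1$, where $s$ counts steps from the start of the block.

If (15) holds at step $s$, the evaluated point is within $O(\gamma r+\epsilon)$ of $x+\xi_se_i$. The gradient is $O(r)$ in this region. By (7), the two cost values differ by $O(\gamma r)$, and their scaled versions differ by $O(\beta\gamma r)$. This gives (15) at the next step. The word has fixed length, so the constants stay bounded.

At the end, Lemma 3 gives $\xi_s=O(\beta^{p+1}r)=O(\beta\gamma r)$. It also shows that every slot of $\mathcal W_1$ holds

$$\ell(x)+O(\beta^pr)+O(\gamma r)=\ell(x)+O(\gamma r).$$

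**The word $\mathcal W_2$.** All values in the block are now within $O(\gamma r/\sqrt\beta)$ of $\ell(x)$. By induction over the remaining steps, every velocity is $u+O(\sqrt\beta\,\gamma r)$ and every new sample is $\ell(x)+O(\gamma r)$. This proves all assertions except (8).

Let $g:=\nabla\ell(x)$, and let $u'=O(\gamma r)$ be the constant velocity due to the slots outside $\mathcal W_2$. Put

$$Y_s:=g^\top(x_s-x),\qquad w:=g^\top u',\qquad k:=-\beta g_i.$$

During $\mathcal W_2$ we have exactly

$$Y_{s+1}=Y_s+w+k\sum_{j\in\mathcal W_2}a_j\big(z^j_{s+1}-\ell(x)\big).$$

By Taylor's inequality, a sample taken at step $s$ satisfies

$$z^j_{s+1}-\ell(x)=Y_s+\epsilon a_jg_i+\omega_s,\qquad|\omega_s|\le La_j^2\epsilon^2+O(\gamma^2r^2).\tag{16}$$

By (7), $\gamma^2r^2=o(\epsilon r)$. Hence the right-hand side of the equality in (16) is $Y_s+O(\epsilon r)$. These errors enter the recursion for $Y_s$ multiplied by $k=O(\beta)$. Therefore $Y_s$ differs by $O(\beta\epsilon r)$ from the solution of (6) with the same initial data.

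For that solution, Lemma 4 applies with $|w|+E=O(\gamma r/\sqrt\beta)$. If $s_j$ is the last selection time of data slot $j$, then

$$\sum_{j\text{ data}}a_jY_{s_j}=O\big(\beta^p\gamma r/\sqrt\beta\big)+O(\beta\epsilon r)=o(\epsilon r).$$

Multiply (16) at $s=s_j$ by $a_j$ and sum over the data slots. Since $\sum a_j=0$, $\sum a_j^2=4\lambda^2$, and $\sum|a_j|^3\le4\lambda^2$, we obtain (8). □

### A.6 Proof of Proposition 1

For a solution of the homogeneous part of (10), put $f_t^{(m)}:=(-1)^mu_{mD+t}$ for $0\le t<D$. Then

$$f_t^{(m)}+h\sum_{s<t}G_{ts}f_s^{(m)}+h\sum_{s>t}G_{ts}f_s^{(m-1)}=0.$$

This is the Gauss–Seidel iteration for $I_D+hG$. For a real symmetric matrix with positive diagonal, that iteration has spectral radius less than one if and only if the matrix is positive definite Reich [1949]. This proves the first assertion. Since $G$ is linear in $g$, stability for both signs is equivalent to $h\|G\|<1$.

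Let $\bar W$ and $\varsigma$ be the mean and standard deviation of $W_0,\dots,W_{D-1}$. Assumption 2 and cyclic summation by parts give

$$\|g\|^2=\sum_{t=0}^{D-1}(W_t-\bar W)\,g^\top\big(d^{j(t)}-d^{j(t+1)}\big)\le2D\varsigma\|g\|.$$

Thus $D\varsigma\ge\|g\|/2$.

Write $G=WS-SW$, where $W=\operatorname{diag}\{W_0,\dots,W_{D-1}\}$ and $S_{ts}=\operatorname{sign}(t-s)$. Summing geometric series shows that $S$ has the orthonormal eigenvectors and eigenvalues

$$\psi_m(t)=\frac{e^{\mathrm i\pi(2m+1)t/D}}{\sqrt D},\qquad s_m=-\mathrm i\cot\frac{\pi(2m+1)}{2D},\qquad0\le m<D.$$

We have $G\psi_0=(s_0I_D-S)W\psi_0$, and the component of $W\psi_0$ orthogonal to $\psi_0$ has norm $\varsigma$. Since $-\cot'(x)\ge1/x^2$ on $(0,\pi)$,

$$\|G\|\ge\Big(\cot\frac\pi{2D}-\cot\frac{3\pi}{2D}\Big)\varsigma\ge\frac{4D\varsigma}{3\pi}\ge\frac{2\|g\|}{3\pi}.$$

Hence $h\|G\|<1$ implies $\gamma\|g\|<3\pi\epsilon/2$. □
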